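# Exploring Large Action Sets with Near-Optimal Regret using Polylogarithmically Many Nearest Neighbor Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper introduces pooled exploration (Pool-exp), a method for exploring a large set of embedded actions that can only be accessed through nearest neighbor search. Pool-exp retrieves a pool of candidates with randomly perturbed queries, as in von Mises-Fisher exploration. It applies Boltzmann exploration inside the pool and rarely refreshes it. We prove that, for every set of $d$-dimensional embeddings and adversarially changing linear rewards, Pool-exp has regret $\tilde O(d\sqrt T)$ over $T$ rounds of bandit feedback. This is minimax optimal up to logarithmic factors. The method makes only $\tilde O(d^3)$ nearest neighbor queries **in total**, whatever the number of actions. To our knowledge, the best previous count for $\sqrt T$ regret in this setting was linear in $T$. With full feedback on a fixed reward sequence, $\tilde O(d)$ queries suffice, compared with order $\sqrt T$ for the lazy perturbed leader.

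## 1. Introduction

An agent facing a very large action set cannot score every action before each decision. When actions are represented by embedding vectors, it can instead ask a search engine for the action most similar to a query vector. Exploration then comes down to choosing queries.

Consider a recommender system serving a listener whose taste changes unpredictably. It retrieves a few candidate songs, plays one, and observes the reaction to that song only. A song that is irrelevant today may end up being the best of the catalog. The system has to notice this in time, although it may never have retrieved that song.

Bendada et al. (2025) examine two scalable strategies for such systems. Truncated Boltzmann exploration (TB-exp) samples from a softmax over the nearest neighbors of a state vector. Von Mises-Fisher exploration (vMF-exp) perturbs the state and plays the nearest neighbor of the result. For independent uniform embeddings, they prove that vMF-exp asymptotically has the same average action probabilities as full Boltzmann exploration (B-exp). They also note that the candidate set of TB-exp is not chosen with convergence in mind, and they leave open how best to explore beyond it.

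We address this question by measuring exploration through regret. The two strategies turn out to be complementary: perturbed queries should select the candidates, and a softmax should choose among them. Our contributions are as follows:

- We present Pool-exp, which combines the two strategies with a rank-one update of the perturbation covariance.
- We prove that Pool-exp has near-optimal regret on every catalog, against adversarial rewards, using $\tilde O(d^3)$ queries in total (Theorem 4.1). This reduces the dependence of the query count on $T$ from linear (Ito et al., 2019) to polylogarithmic.
- We derive this from a general inequality. For any reward sequence, $\tilde O(d)$ successive pools, each drawn before it is used, contain a sequence of actions that competes with the best action of the catalog (Proposition 4.2).
- We obtain polylogarithmic query counts with full feedback, including for projection-free online convex optimization (Theorem 4.3). We also show that some dependence on both $d$ and $\log T$ is necessary (Proposition 4.4).

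Section 2 states the problem and reviews earlier methods. Section 3 describes Pool-exp, Section 4 gives the results, and Section 5 applies them to other settings. All proofs are in the appendices.

## 2. Preliminaries

### 2.1. Problem Formulation

**Notation.** The catalog is a set $\mathcal X$ of $n$ vectors on the unit hypersphere $\mathcal S^{d-1}$. A *query* $y\in\mathbb R^d$ returns
$$\mathrm{NN}(y)\in\arg\max_{x\in\mathcal X}\langle y,x\rangle,$$
with ties broken by a fixed measurable rule. Like Bendada et al. (2025), we treat the engine as exact. The agent has no other access to the catalog, and may play any action that it has already retrieved.

We write $h(y)=\max_{x\in\mathcal X}\langle y,x\rangle$ and $\|u\|_A^2=u^\top Au$. The notation $\tilde O$ hides powers of $\log(dT)$, and never a dependence on $n$.

At each round $t=1,\dots,T$, the environment chooses a hidden preference vector $\theta_t$ with $|\langle\theta_t,x\rangle|\le1$ for all $x\in\mathcal X$. This choice may depend on the whole past, including the agent's queries. The agent then draws an action $x_t$ and observes a reward $r_t\in[-1,1]$ with conditional mean $\langle\theta_t,x_t\rangle$. Its regret is
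$$R_T=\max_{x\in\mathcal X}\ \mathbb E\sum_{t=1}^T\langle\theta_t,x-x_t\rangle .$$
This is the adversarial linear bandit problem, with the engine acting as a linear optimization oracle.

**Objective.** We seek a strategy with three properties:

- **Near-optimal regret.** We want $R_T=\tilde O(d\sqrt T)$. On the hypercube, which rescales to a subset of $\mathcal S^{d-1}$, regret $\Omega(d\sqrt T)$ is unavoidable for large $T$ (Dani et al., 2007).
- **Few queries.** The total number of queries, and the remaining work per round, should be polynomial in $d$ and $\log T$.
- **Arbitrary catalogs.** There should be no assumption on the number, distribution or conditioning of the embeddings.

### 2.2. Limitations of Existing Exploration Strategies

**Boltzmann Exploration.** A softmax of unbiased cumulative reward estimates, mixed with an optimal design, has regret $O(\sqrt{dT\log n})$. Discretizing the catalog gives $\tilde O(d\sqrt T)$ (Dani et al., 2007; Bubeck et al., 2012). This method maintains a weight for every action. Mussmann et al. (2017) speed up softmax sampling, but retrieve about $\sqrt n$ actions per sample.

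**Truncated Boltzmann Exploration.** The nearest neighbors of one state may all be orthogonal to the preference vector. Their rewards then reveal nothing about the better actions elsewhere.

**Perturbed Queries.** When the state is a cumulative reward vector, vMF-exp is a form of Follow the Perturbed Leader. With full feedback, its lazy version has $\sqrt T$ regret with order $\sqrt T$ queries (Kalai and Vempala, 2005). The classical bandit version has $T^{2/3}$ regret (Awerbuch and Kleinberg, 2008).

**Sampling from the Convex Hull.** Hazan and Karnin (2016) attain $\tilde O(d\sqrt T)$ in polynomial time by sampling from a log-concave distribution at every round. Ito et al. (2019) study the number of oracle calls explicitly. They obtain $\mathrm{poly}(d,\log T)$ calls for stochastic rewards, but use $T\cdot\mathrm{poly}(d,\log T)$ calls for adversarial ones. A recent preprint (arXiv:2612.40460) attains $O(d\sqrt T)$ with one call per round for a fixed preference vector.

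The table compares the guarantees under adversarial rewards.

| Method | Feedback | Regret | Total queries |
|---|---|---|---|
| Hazan and Karnin (2016) | bandit | $\tilde O(d\sqrt T)$ | $\mathrm{poly}(d,T)$ |
| Ito et al. (2019) | bandit | $\tilde O(d^{3/2}\sqrt T)$ | $T\cdot\mathrm{poly}(d,\log T)$ |
| **Theorem 4.1** | bandit | $\tilde O(d\sqrt T)$ | $\tilde O(d^3)$ |
| Kalai and Vempala (2005) | full, fixed sequence, $\Vert\theta_t\Vert_2\le1$ | $O(\sqrt{dT})$ | $O(\sqrt T)$ |
| **Theorem 4.3(b)** | full, fixed sequence, $\Vert\theta_t\Vert_2\le1$ | $\tilde O(\sqrt{dT})$ | $\tilde O(d)$ |

## 3. From vMF Exploration to Pooled Exploration

### 3.1. Pooled Exploration

A vMF vector is an isotropic Gaussian vector conditioned to have unit norm. The engine ignores the norm of a query, so we use Gaussian queries directly and let their covariance evolve. Pool-exp has parameters $k,\tau,\eta,\gamma$, which are set in Section 4.1.

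**Initialization.** We may assume that $\mathcal X$ spans $\mathbb R^d$, because $2d$ queries identify its span. To see this, repeatedly query $\pm y$ for a nonzero $y$ orthogonal to all vectors collected so far. If an answer is not orthogonal to $y$, collect that answer. Otherwise collect $y$ as a normal to the span.

Compute a 2-approximate barycentric spanner. This is a basis $b_1,\dots,b_d\in\mathcal X$ in which every action has coefficients in $[-2,2]$. It takes polynomial time and $O(d^2\log 2d)$ queries (Awerbuch and Kleinberg, 2008). Set
$$S=\sum_{i=1}^db_ib_i^\top,\qquad V_1=0,\qquad C_1=(4\tau/\eta)^2S^{-1}.$$

While rounds remain, epoch $j=1,2,\dots$ consists of three steps.

1. **Retrieve.** Draw $k$ independent queries from $\mathcal N(V_j,C_j)$. The pool $P_j$ consists of their nearest neighbors and $b_1,\dots,b_d$. Set $U=0$.

2. **Explore.** Compute a distribution $\nu_j$ on $P_j$ such that $x^\top(\mathbb E_{z\sim\nu_j}zz^\top)^{-1}x\le2d$ for all $x\in P_j$. At each round $t$, draw $x_t$ from
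$$p_t=(1-2\gamma)\,w_t+\gamma\,\nu_j+\gamma\,\mathrm{Unif}\{b_1,\dots,b_d\},\qquad w_t(x)\propto e^{\eta\langle U,x\rangle}\ \text{ on }P_j .$$
Then add to $U$ the estimate
$$\hat\theta_t=r_t\,\Sigma_t^{-1}x_t,\qquad \Sigma_t=\mathbb E_{x\sim p_t}\,xx^\top .$$

3. **Refresh.** End the epoch as soon as $\|U\|_{C_j^{-1}}\ge1/(4\tau)$, or after round $T$. Let $U_j$ be the final value of $U$, and set
$$V_{j+1}=V_j+U_j,\qquad C_{j+1}=C_j+U_jU_j^\top/\tau^2 .$$

The design $\nu_j$ exists by the theorem of Kiefer and Wolfowitz (1960). It can be computed from the pool in polynomial time (Khachiyan, 1996).

### 3.2. Properties

We compare Pool-exp with the three requirements of Bendada et al. (2025).

**P1 (scalability).** This requirement allows the cost of one query per decision. After initialization, Pool-exp queries only at the start of an epoch, in one parallel batch. Its average number of queries per decision tends to zero as $T$ grows.

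**P2 (unrestricted radius).** Every action has a Voronoi cell of positive measure, so it can enter any pool. On a given run, however, only $\tilde O(d^3)$ actions ever become eligible.

**P3 (order preservation).** The weights $w_t$ preserve the order given by the current epoch's estimate $U$. Pool-exp does not preserve a global order, and our guarantees do not require one.

## 4. Theoretical Analysis of Pool-exp

### 4.1. Setting and Assumptions

We work in the setting of Section 2.1, with a known horizon $T\ge16$. Define
$$\ell=\ln(d\ln T),\qquad \tau^2=4\ell+42,\qquad J=52\,\tau^4d\ln T,\qquad \varepsilon=\frac1{64J},$$
$$k=\Big\lceil\frac8\varepsilon\Big((d+1)\log_2\frac{13}\varepsilon+\log_2(2JT)\Big)\Big\rceil,\qquad \eta=\sqrt{\frac{J\ln(k+d)}{5dT}},\qquad\gamma=2d\eta .$$
Thus $J=\tilde O(d)$, $k=\tilde O(d^2)$ and $\ln(k+d)=O(\ell)$.

If $\gamma>1/4$, the regret bound below exceeds $2T$, and the agent may simply play $b_1$ throughout. For bandit feedback we therefore assume $\gamma\le1/4$.

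### 4.2. Results

Our main result shows that Pool-exp meets all three objectives.

**Theorem 4.1.** *For every catalog and every environment, Pool-exp satisfies*
$$R_T\le9\sqrt{dTJ\ln(k+d)}=O\big(\ell^{3/2}\,d\sqrt{T\ln T}\big).$$
*On every run, it has at most $J$ epochs and makes at most*
$$Jk+O(d^2\log 2d)=O\big(\ell^4d^2(d\ell+\ln T)\ln^2T\big)$$
*queries. Its other work is $\mathrm{poly}(d,\log T)$ per round.*

The theorem rests on a property of the retrieval and refresh steps alone. It holds however the vectors $\hat\theta_t$ are produced.

**Proposition 4.2.** *Let $C_1$ be any positive definite matrix, and let*
$$W=\mathbb E_{\zeta\sim\mathcal N(0,C_1)}\max_{x\in\mathcal X}|\langle\zeta,x\rangle| .$$
*Run steps 1 and 3, with or without the spanner, adding to $U$ arbitrary vectors $\hat\theta_1,\dots,\hat\theta_T$. These vectors may depend on the pools drawn so far, and must satisfy*
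$$\|\hat\theta_t\|_{C_1^{-1}}\le\frac1{4\tau}.\tag{1}$$
*Then there are at most $J$ epochs. With probability at least $1-1/T$,*
$$\max_{x\in\mathcal X}\sum_{t=1}^T\langle\hat\theta_t,x\rangle\ \le\ \sum_j\max_{x\in P_j}\langle U_j,x\rangle+4W .\tag{2}$$

To compete with the entire catalog, it is therefore enough to compete with each pool during its own epoch.

Next, suppose that $\theta_t$ is revealed after each round and that $\|\theta_t\|_2\le1$. The *full-feedback version* of Pool-exp uses no spanner and no design. It takes
$$\hat\theta_t=\theta_t,\qquad p_t=w_t,\qquad C_1=16\tau^2I,\qquad\eta=\min\{1,\sqrt{J\ln k/T}\}.$$
Let $\bar x_t=\sum_xw_t(x)\,x$ be its mean action, and let $\bar R_T=\max_{x\in\mathcal X}\sum_t\langle\theta_t,x-\bar x_t\rangle$.

**Theorem 4.3.** *The full-feedback version has the following guarantees.*

*(a) Let $\tau,J,k$ be as in Section 4.1, and allow $\theta_t$ to depend on the past and on $\bar x_t$. The method makes $\tilde O(d^3)$ queries. With probability at least $1-1/T$, it has $\bar R_T=O(\ell^{3/2}\sqrt{dT\ln T})$.*

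*(b) Suppose that $\theta_1,\dots,\theta_T$ are fixed in advance. Take $\tau^2=4\ln T$, $J=52\tau^4d\ln T$ and $k=\lceil10\ln T\rceil$. The method makes $O(d\ln^4T)$ queries and has $\mathbb E\bar R_T=\tilde O(\sqrt{dT})$.*

Finally, neither the dimension nor the logarithm can be removed from the query count of Theorem 4.1.

**Proposition 4.4.** *Suppose that an agent makes at most $Q$ queries and has $R_T\le R$ on every instance of Section 2.1, where $1\le R\le T/2$. Then, for a universal constant $c>0$,*
$$Q\ge d/2\qquad\text{and}\qquad Q\ge c\min\{e^{cd},\ \ln(T/R)\}.$$

### 4.3. Discussion

**Why Rare Refreshes Suffice.** The covariance update makes a query distributed as an initial perturbation plus a randomly reweighted history $\sum_i(1+g_i/\tau)U_i$, with standard normal $g_i$. Imagine a player who knows the coming epoch and plays the nearest neighbor of the reweighted history including that epoch. This player competes with every fixed action.

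An epoch ends before it changes the query distribution much. The player's action therefore resembles one more draw from the distribution that generated the pool, and such a draw rarely beats the whole pool. Meanwhile, each completed epoch multiplies $\det C_j$ by a fixed factor or more. This can happen only $\tilde O(d)$ times.

**Link with Earlier Techniques.** The imaginary player is the "be the leader" device of Kalai and Vempala (2005). Comparing successive leaders through likelihood ratios also goes back to that work; see Abernethy et al. (2019). Step 2 is the algorithm of Dani et al. (2007) and Bubeck et al. (2012), applied to the pool. Counting updates with a determinant is standard for stochastic bandits (Abbasi-Yadkori et al., 2011). Small sampled pools of experts appear in low-memory online learning (Peng and Zhang, 2023).

What we add is the covariance update, which lets the perturbation grow by reweighting the history. We also add the comparison of the imaginary player with the best member of the pool, which yields (2).

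**Limitations and Future Work.** For bandit feedback, a gap remains between $d$ and $\tilde O(d^3)$ queries. Our constants are large. At common embedding dimensions, the bound can exceed the size of a music catalog, and we report no experiments.

Theorem 4.1 bounds expected regret against each fixed action and is not a high-probability statement. We also assume linear rewards, exact retrieval and a single stream of preferences. Generalization across users, as in Zhu et al. (2022), is not covered.

## 5. Pool-exp Beyond Hyperspherical Embeddings

The proof of Theorem 4.1 uses neither the unit norm nor the finiteness of $\mathcal X$. It applies to any compact set with a measurable linear optimization oracle. Theorem 4.3 applies to any such set in the unit ball.

- **Combinatorial actions.** Adversarial bandits over paths, matchings or the solutions of an integer program admit regret $\tilde O(d\sqrt T)$ with $\tilde O(d^3)$ solver calls.

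- **Episodic reinforcement learning.** Consider a finite Markov decision process with known dynamics and adversarial rewards $\langle\theta_t,\phi(s,a)\rangle$. Only the return of each episode, assumed to lie in $[-1,1]$, is observed. Let $\mathcal X$ be the set of expected feature sums of policies, so that a query amounts to planning and evaluating one policy. Then $\tilde O(d^3)$ planning calls give regret $\tilde O(d\sqrt T)$ over $T$ episodes.

- **Projection-free online convex optimization.** For 1-Lipschitz convex losses on a convex set, play $\bar x_t$ and let $-\theta_t$ be a subgradient at that point. Theorem 4.3(a) gives regret $\tilde O(\sqrt{dT})$ with $\tilde O(d^3)$ oracle calls in total. In contrast, when the dimension may grow with $T$, a constant number of calls *per round* forces regret $\Omega(T^{3/4})$ (Sinha, 2026; Weibel et al., 2026).

## 6. Conclusion

This paper showed that truncating Boltzmann exploration costs only logarithmic factors in minimax regret, provided that the candidates come from suitably perturbed queries. The guarantee holds for every catalog and for adversarially changing preferences. Over the whole horizon, the number of searches is polynomial in the dimension and in $\log T$.

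## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Abernethy, J., Jung, Y. H., Lee, C., McMillan, A., and Tewari, A. Online learning via the differential privacy lens. *NeurIPS*, 2019.
- Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- Bendada, W., Salha-Galvan, G., Hennequin, R., Bontempelli, T., Bouabça, T., and Cazenave, T. Exploring large action sets with hyperspherical embeddings using von Mises-Fisher sampling. *ICML*, 2025.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Learnability and the Vapnik-Chervonenkis dimension. *J. ACM*, 1989.
- Bubeck, S., Cesa-Bianchi, N., and Kakade, S. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.
- Dani, V., Hayes, T., and Kakade, S. The price of bandit information for online optimization. *NeurIPS*, 2007.
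- *Efficient randomized sampling for linear bandits with optimal minimax regret.* arXiv:2612.40460.
- Haussler, D. and Welzl, E. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- Hazan, E. and Karnin, Z. Volumetric spanners: an efficient exploration basis for learning. *JMLR*, 2016.
- Ito, S., Hatano, D., Sumita, H., Takemura, K., Fukunaga, T., Kakimura, N., and Kawarabayashi, K. Oracle-efficient algorithms for online linear optimization with bandit feedback. *NeurIPS*, 2019.
- Kalai, A. and Vempala, S. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.
- Khachiyan, L. Rounding of polytopes in the real number model of computation. *Math. Oper. Res.*, 1996.
- Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- Mussmann, S., Levy, D., and Ermon, S. Fast amortized inference and learning in log-linear models with randomly perturbed nearest neighbor search. *UAI*, 2017.
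- Peng, B. and Zhang, F. Online prediction in sub-linear space. *SODA*, 2023.
- Sinha, M. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.
- Weibel, J., Gaillard, P., Koolen, W., and Taylor, A. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
- Zhu, Y., Foster, D. J., Langford, J., and Mineiro, P. Contextual bandits with large action spaces: made practical. *ICML*, 2022.

## Appendix

Appendix A proves the pool inequality (2). Appendices B and C deduce the bandit and full-feedback guarantees, and Appendix D proves the lower bounds. Throughout, $m$ is the number of epochs and
$$M_j=\max_{x\in P_j}\langle U_j,x\rangle .$$

## A. Comparing the Pools with the Catalog (Proof of Proposition 4.2)

### A.1. Intermediary Lemmas

**Lemma A.1.** *Let $\tau\ge1$ and assume (1). Then $\|U_j\|_{C_j^{-1}}\le1/(2\tau)$ for every $j$, and $m\le52\tau^4d\ln T$.*

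*Proof.* Before the last round of an epoch, $\|U\|_{C_j^{-1}}<1/(4\tau)$. Since $C_j\succeq C_1$, that round adds at most $1/(4\tau)$ to this norm. This proves the first claim.

Every epoch $j<m$ has reached the stopping threshold, so
$$\ln\frac{\det C_{j+1}}{\det C_j}=\ln\Big(1+\frac{\|U_j\|_{C_j^{-1}}^2}{\tau^2}\Big)\ge\ln\Big(1+\frac1{16\tau^4}\Big)\ge\frac1{17\tau^4}.$$
By (1), $\sum_j\|U_j\|_{C_1^{-1}}\le T$. Every eigenvalue of $C_1^{-1/2}C_mC_1^{-1/2}$ is therefore at most $1+T^2\le T^3$. Hence $(m-1)/(17\tau^4)\le3d\ln T$, which gives the second claim. ∎

**Lemma A.2.** *Let $\tau\ge1$, $Y\sim\mathcal N(V,C)$ and $\|u\|_{C^{-1}}\le1/\tau$. For every measurable $f:\mathbb R^d\to[0,1]$,*
$$\mathbb Ef(Y+u)\le5\,\mathbb Ef(Y)+e^{-\tau^2/2}.$$

*Proof.* Let $a=\|u\|_{C^{-1}}$, and let $\rho$ be the ratio of the density of $Y+u$ to that of $Y$. Then $\ln\rho(Y+u)$ has the law of $ag+a^2/2$, where $g$ is standard normal. This exceeds $3/2$ only if $g>\tau$, which has probability at most $e^{-\tau^2/2}$. The region where $\rho\le e^{3/2}<5$ contributes at most $5\,\mathbb Ef(Y)$. ∎

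Call the pool $P_j$ *representative* if, for every $u\in\mathbb R^d$,
$$\mathbb P_{Y\sim\mathcal N(V_j,C_j)}\Big(\langle u,\mathrm{NN}(Y)\rangle>\max_{x\in P_j}\langle u,x\rangle\Big)\le\varepsilon .\tag{3}$$
Uniformity in $u$ is needed because $U_j$ depends on the pool.

**Lemma A.3.** *Under (1), with the parameters of Section 4.1, all pools are representative with probability at least $1-1/T$.*

*Proof.* We use the ε-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989) for open halfspaces of $\mathbb R^d$, whose VC dimension is $d+1$. It concerns an i.i.d. sample from any distribution, of size at least
$$\max\Big\{\frac4\varepsilon\log_2\frac2\delta,\ \frac{8(d+1)}\varepsilon\log_2\frac{13}\varepsilon\Big\}.$$
With probability at least $1-\delta$, such a sample meets every open halfspace of probability greater than $\varepsilon$.

Condition on the history before epoch $j$. Apply the theorem to the law of $\mathrm{NN}(Y)$, with $\delta=1/(JT)$. For $u\ne0$, the event in (3) says that $\mathrm{NN}(Y)$ lies in an open halfspace containing no point of the pool. For $u=0$, the event is empty. Thus $P_j$ fails to be representative with conditional probability at most $1/(JT)$. By Lemma A.1 there are at most $J$ epochs, and a union bound concludes. ∎

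### A.2. Proof of Proposition 4.2

Lemma A.1 bounds the number of epochs. By Lemma A.3, it suffices to prove (2) on every run whose pools are all representative.

**Fix such a run.** The quantities $m,U_j,V_j,C_j,P_j,M_j$ are now constants. All probabilities below refer to new auxiliary variables.

**The reweighted history.** Let $\zeta\sim\mathcal N(0,C_1)$ and $g_1,\dots,g_m\sim\mathcal N(0,1)$ be independent. Define
$$s_j=1+g_j/\tau,\qquad Y_1=\zeta,\qquad Y_{j+1}=Y_j+s_jU_j .$$
By the refresh rule, $Y_j\sim\mathcal N(V_j,C_j)$. Moreover, $Y_j$ is independent of $g_j$. With $A_j=\mathrm{NN}(Y_{j+1})$, we have
$$h(Y_{j+1})=\langle Y_j,A_j\rangle+s_j\langle U_j,A_j\rangle\le h(Y_j)+s_j\langle U_j,A_j\rangle .\tag{4}$$

**The next leader rarely beats the pool.** Since $z^2e^{-z/4}\le9$ for $z\ge0$, our parameters satisfy
$$64Je^{-\tau^2/2}=3328\,\big(\tau^4e^{-\tau^2/4}\big)\big(d\ln T\,e^{-\tau^2/4}\big)\le3328\cdot9\,e^{-10.5}<1 .$$
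Hence $e^{-\tau^2/2}\le\varepsilon$.

Let $E_j$ be the event that $|g_j|\le\tau$ and $\langle U_j,A_j\rangle\le M_j$. Condition on a value of $g_j$ with $|g_j|\le\tau$. Then $s_j\in[0,2]$, so $\|s_jU_j\|_{C_j^{-1}}\le1/\tau$ by Lemma A.1. Apply Lemma A.2 with $Y=Y_j$, $u=s_jU_j$ and
$$f(y)=\mathbf 1\{\langle U_j,\mathrm{NN}(y)\rangle>M_j\}.$$
By (3), $\mathbb Ef(Y_j)\le\varepsilon$. Adding the probability that $|g_j|>\tau$, we obtain
$$\mathbb P(E_j^c)\le5\varepsilon+e^{-\tau^2/2}+2e^{-\tau^2/2}\le8\varepsilon .$$
Therefore $E=\bigcap_jE_j$ has probability at least $1-8\varepsilon J=7/8$.

**Removing the auxiliary noise.** Fix $x\in\mathcal X$. On $E$, every $s_j$ is nonnegative, so summing (4) gives
$$\langle\zeta,x\rangle+\sum_js_j\langle U_j,x\rangle=\langle Y_{m+1},x\rangle\le h(Y_{m+1})\le h(\zeta)+\sum_js_jM_j .$$
Equivalently,
$$\sum_j\big(\langle U_j,x\rangle-M_j\big)\le h(\zeta)-G,\tag{5}$$
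where
$$G=\langle\zeta,x\rangle+\frac1\tau\sum_jg_j\big(\langle U_j,x\rangle-M_j\big).$$

The variable $G$ is a centered Gaussian, so $\mathbb P(G<0)\le1/2$. Markov's inequality, applied to $\max_{z\in\mathcal X}|\langle\zeta,z\rangle|$, gives $\mathbb P(h(\zeta)>4W)\le1/4$.

Since $1/8+1/2+1/4<1$, some outcome in $E$ has both $G\ge0$ and $h(\zeta)\le4W$. The left side of (5) is a constant, so it is at most $4W$. As $x$ was arbitrary and $\sum_jU_j=\sum_t\hat\theta_t$, this proves (2). ∎

## B. Regret with Bandit Feedback (Proof of Theorem 4.1)

### B.1. Size of the Estimates

The design component of $p_t$ gives $x^\top\Sigma_t^{-1}x\le2d/\gamma=1/\eta$ for every $x$ in the current pool. By the Cauchy-Schwarz inequality,
$$|\langle\hat\theta_t,x\rangle|\le1/\eta\qquad\text{for every $x$ in that pool.}\tag{6}$$
The spanner component gives $S\preceq(d/\gamma)\Sigma_t$. Hence
$$\|\hat\theta_t\|_S^2\le\frac d\gamma\,x_t^\top\Sigma_t^{-1}x_t\le\frac1{\eta^2}.\tag{7}$$

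Since $C_1^{-1}=(\eta/4\tau)^2S$, condition (1) holds on every run. Lemma A.1 then gives the bounds on epochs and queries. All other operations involve at most $k+d$ vectors of $\mathbb R^d$, which gives the bound on running time.

### B.2. From the Catalog to the Pools

For $\zeta\sim\mathcal N(0,C_1)$, each $\langle\zeta,b_i\rangle$ is centered normal with standard deviation $4\tau/\eta$. The spanner property gives
$$W\le2\sum_i\mathbb E|\langle\zeta,b_i\rangle|\le8\tau d/\eta .$$

Fix $x\in\mathcal X$. We also need a crude bound for the runs on which (2) fails. Since $b_1$ belongs to every pool, the spanner property and (7) give, on every run,
$$\sum_t\langle\hat\theta_t,x\rangle-\sum_jM_j\le\sum_t\langle\hat\theta_t,x-b_1\rangle\le3T\sqrt d/\eta .$$
Inequality (2) fails with probability at most $1/T$. Therefore
$$\mathbb E\sum_t\langle\hat\theta_t,x\rangle\le\mathbb E\sum_jM_j+\frac{32\tau d+3\sqrt d}\eta\le\mathbb E\sum_jM_j+\frac J\eta .\tag{8}$$

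### B.3. From the Pools to the Agent

During epoch $j$, the quantity $\eta^{-1}\ln\sum_{z\in P_j}e^{\eta\langle U,z\rangle}$ starts at $\eta^{-1}\ln|P_j|$ and ends at or above $M_j$. Its increment at round $t$ is $\eta^{-1}\ln\sum_zw_t(z)e^{\eta\langle\hat\theta_t,z\rangle}$. Using (6), the inequality $e^a\le1+a+a^2$ for $|a|\le1$, and $\ln(1+a)\le a$, we obtain
$$\sum_jM_j\le\sum_j\frac{\ln|P_j|}\eta+\sum_{t=1}^T\sum_zw_t(z)\Big(\langle\hat\theta_t,z\rangle+\eta\langle\hat\theta_t,z\rangle^2\Big).\tag{9}$$

Let $\mathbb E_t$ denote expectation given the history, the current pool and $\theta_t$. Then
$$\mathbb E_t\hat\theta_t=\Sigma_t^{-1}\,\mathbb E_t[x_tx_t^\top]\,\theta_t=\theta_t .$$
Since $r_t^2\le1$ and $w_t\le2p_t$,
$$\mathbb E_t\sum_zw_t(z)\langle\hat\theta_t,z\rangle^2\le\sum_zw_t(z)\,z^\top\Sigma_t^{-1}z\le2d .$$
Finally, the definition of $p_t$ gives
$$\sum_zw_t(z)\langle\theta_t,z\rangle\le\mathbb E_t\langle\theta_t,x_t\rangle+4\gamma .$$

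The sums over $t$ in (8) and (9) run over all $T$ rounds, so the random epoch boundaries introduce no bias. Taking expectations and using $\gamma=2d\eta$, we get
$$\mathbb E\sum_t\langle\theta_t,x-x_t\rangle\le\frac{2J\ln(k+d)}\eta+10\,\eta dT=20\,\eta dT\le9\sqrt{dTJ\ln(k+d)} .$$
This holds for every $x\in\mathcal X$. ∎

## C. Regret with Full Feedback (Proof of Theorem 4.3)

Condition (1) holds because $C_1=16\tau^2I$ and $\|\theta_t\|_2\le1$. There are thus at most $Jk$ queries in both parts, and $W\le4\tau\sqrt d$.

If $J\ln k\le T$, the argument for (9) applies and gives
$$\sum_jM_j\le\sum_t\langle\theta_t,\bar x_t\rangle+2\sqrt{JT\ln k}.\tag{10}$$
If $J\ln k>T$, then (10) is immediate, since all rewards lie in $[-1,1]$.

### C.1. Adaptive Sequences

Combining (2) and (10) shows that $\bar R_T\le2\sqrt{JT\ln k}+16\tau\sqrt d$ with probability at least $1-1/T$. This proves (a).

### C.2. Fixed Sequences

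Here $m,U_j,V_j,C_j$ are deterministic. Define $Y_j$ and $s_j$ as in Appendix A.2, and fix an epoch $j$. Let $Z(y)=\langle U_j,\mathrm{NN}(y)\rangle$, which lies in $[-T,T]$. Choose $q\in[-T,T]$ with
$$\mathbb P(Z(Y_j)>q)\le\tfrac1{10}\le\mathbb P(Z(Y_j)\ge q).$$
Set $B=10\,\mathbb E(Z(Y_j)-q)_+$, and note that $B\le2T$.

**The increment of $h$.** By (4) and $\mathbb Es_j=1$,
$$\mathbb Eh(Y_{j+1})-\mathbb Eh(Y_j)\le q+\mathbb E\big[s_j(Z(Y_{j+1})-q)\big].$$
We split the last expectation in two.

- On $\{|g_j|\le\tau\}$, we have $0\le s_j\le2$. Lemma A.2 with $f=(Z-q)_+/(2T)$ bounds this part by $B+4Te^{-\tau^2/2}$.
- On the complement, the Cauchy-Schwarz inequality and $\mathbb Es_j^2\le2$ bound the contribution by $4Te^{-\tau^2/4}$.

Since $\tau^2=4\ln T$, it follows that
$$\mathbb Eh(Y_{j+1})-\mathbb Eh(Y_j)\le q+B+8 .\tag{11}$$

**The best member of the pool.** The variable $M_j$ is the maximum of $k$ independent copies of $Z(Y_j)$. Hence $\mathbb P(M_j<q)\le0.9^k\le1/T$.

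For $a\ge q$, the probability $p=\mathbb P(Z(Y_j)>a)$ is at most $1/10$. Concavity of $p\mapsto1-(1-p)^k$ gives
$$\mathbb P(M_j>a)=1-(1-p)^k\ge10p\,(1-0.9^k).$$
Integrating over $a\ge q$ yields $\mathbb E(M_j-q)_+\ge B(1-1/T)\ge B-2$. Also, $\mathbb E(q-M_j)_+\le2T\,\mathbb P(M_j<q)\le2$. Thus
$$\mathbb EM_j\ge q+B-4 .\tag{12}$$

**Conclusion.** Sum (11) and (12) over the epochs. By Jensen's inequality,
$$h\Big(\sum_t\theta_t\Big)\le\mathbb Eh(Y_{m+1})\le W+\sum_j\mathbb EM_j+12m .$$
Since $m\le\min\{J,T\}\le\sqrt{JT}$, combining this with (10) proves (b). ∎

## D. Necessary Numbers of Queries (Proof of Proposition 4.4)

All rewards in this appendix are noiseless.

**Dependence on $d$.** Let $\mathcal X=\{e_1,\dots,e_d\}$ and $\theta_t=e_I$ for all $t$, with $I$ uniform. Couple this run with the run in which every reward is zero. The latter retrieves at most $Q$ actions, independently of $I$.

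With probability at least $1-Q/d$, it does not retrieve $e_I$. The two runs then coincide, and the regret is $T$. Regret is nonnegative on every run, so $T(1-Q/d)\le R\le T/2$. Hence $Q\ge d/2$.

**Dependence on $T$.** For a universal $c_0>0$, there are $n=\lfloor e^{c_0d}\rfloor$ unit vectors whose pairwise inner products are at most $1/4$. Random sign vectors and Hoeffding's inequality provide such a set. Take it as the catalog.

Form consecutive phases of lengths $T_i=16^i\lceil R\rceil$ for $i=1,\dots,L$, with $L$ as large as the horizon allows. Then $L\ge\log_{16}(T/R)-2$. Draw $u_1,\dots,u_L$ independently and uniformly from the catalog. In *instance $i$*, the preference vector is $u_{i'}$ during each phase $i'\le i$, and zero afterwards.

Let $\pi_i$ be the probability that $u_i$ has not been retrieved by the end of phase $i$. In that event, phase $i$ contributes at least $3T_i/4$ to the regret against $u_i$. Otherwise it contributes at least zero. The earlier phases together contribute at least $-2T_i/15$. Averaging the agent's guarantee over instance $i$ gives
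$$\tfrac34\pi_iT_i-\tfrac2{15}T_i\le R\le\tfrac1{16}T_i ,$$
so $\pi_i\le1/2$.

The action $u_i$ is independent of everything before phase $i$. It has therefore been retrieved before that phase with probability at most $Q/n$. Instances $i$ and $L$ agree through phase $i$, so on instance $L$ each phase contains a query with probability at least $1/2-Q/n$.

It follows that $Q\ge L(1/2-Q/n)$, and hence $Q\ge\min\{n,L\}/4$. Together with $Q\ge1$, this proves the second bound. ∎
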